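# Resistance Bounds for Relaying Q-Functions in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cooperative Reinforcement Learning model of Raveh and Meir, a central learner sends its $Q$-function to $N$ agents over noisy links, and each agent averages its neighbors' copies. If averages may be passed on, a network devoted to one agent can lower that agent's noise variance to its effective resistance from the learner. We ask whether the same transmissions can do this for all agents at once. When links are equally noisy in both directions and may be time-shared, we show that they can, in every network, up to a factor $O(\log N)$. An unbounded loss is unavoidable. On the planar grid, with learner links $L$ times noisier than agent links, every resistance is of order $\log L$, but the best common variance is of order $\log^{3/2}L$. This optimum is attained with one transmission per link. When noise depends on direction, the loss can be polynomial in $N$.

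**Keywords:** Reinforcement Learning, Cooperative Multi-Agent Systems, Noisy Communication, Effective Resistance

## 1. Introduction

Agents that explore the same environment can pool their samples at a central learner, and PAC guarantees are known for such systems (Guo and Brunskill, 2015; Pazis and Parr, 2016). What has been learned must then be returned to the agents. Raveh and Meir (2019) studied the case where this return channel is noisy. Their guarantee contains an error floor, proportional to the noise in each agent's $Q$-function, which further exploration does not reduce. They lower it by letting each agent average the copies received by its neighbors, and they find the optimal weights.

In that scheme an agent forwards only the copy it got from the learner, so one agent's weights have no effect on any other agent. Much more noise can be removed if agents forward their averages, especially when the learner is remote and the agents are close together. However, the agents' interests then conflict. An average cannot be unmixed, and different agents downstream of a link want different averages sent over it.

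We study the cost of this conflict. Each agent's benchmark is the variance it would get if the whole network worked for it alone. The *price of simultaneity* is the smallest factor within which all these benchmarks can be met together.

Our contributions are as follows. *(i)* In every network whose links are equally noisy in both directions, the price is $O(\log N)$. *(ii)* We determine the optimal variance on the planar grid up to a constant factor, and find that the price can be of order $\sqrt{\log N}$. For learner noise $\sigma_L$ and agent noise $\sigma_A$, the optimal floor is proportional to $\sigma_A\log^{3/4}(\sigma_L/\sigma_A)$, compared with $\sigma_L$ under neighbor averaging. *(iii)* Without the symmetry assumption, the price can be $N^{\Omega(1)}$.

Effective resistance is the variance of least squares estimation from relative measurements (Barooah and Hespanha, 2009). There it is attained by all nodes together, because the measurements are combined without further noise. Jiradilok and Mossel (2024) study a model closer to ours, in which a value is relayed with Gaussian noise through an oriented lattice under homogeneous rules. We optimize over all weights and schedules. Work on noisy consensus (Rajagopal and Wainwright, 2008) concerns computing an average of private values through repeated use of the links. To our knowledge, the price of simultaneity has not been studied.

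Several of our tools have earlier sources. The general upper bound adapts hierarchical clustering from network design (Guha et al., 2001), and mixes schemes by duality as in oblivious routing (Räcke, 2008). The grid protocol uses unpredictable paths (Benjamini et al., 1998), in the random drift form of Häggström and Mossel (1998). The grid lower bound rests on the fact that a path cannot bend much at many scales (Jones, 1990; Lee et al., 2009), and is related to Hoffman's (1998) limit on unpredictability. A similar balance of scales gives the exponent $3/4$ in the matching theorem of Leighton and Shor (1989). The asymmetric example uses the layered set system of Li and Laekhanukit (2022).

## 2. Background, model, and definitions

A learner $o$ holds a table $Q$ for a discounted MDP with $S$ states, $A\ge2$ actions, discount $\gamma$ and rewards in $[0,(1-\gamma)Q_{\max}]$. The $N$ agents lie on a graph $\Gamma$. There is a directed *link* from $o$ to each agent, and one in each direction along each edge of $\Gamma$. Link $e$ has noise variance $r_e\in(0,\infty)$. The network is *reciprocal* if opposite links have equal variances. Throughout, $c$ and $C$ denote positive absolute constants.

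**Definition 1.** A *scheme* is a finite sequence of messages, with all choices fixed in advance. Message $m$ carries a table over a link $e(m)$ and has a *share* $p_m>0$. Each entry arrives with independent $\mathcal N(0,r_{e(m)}/p_m)$ noise. The learner always sends $Q$. An agent sends a convex combination of tables it has already received, and finally forms one more such combination, $\hat Q^i$.

The *load* of a link is the sum of the shares of its messages. A *protocol* is a scheme with all loads at most $1$. It is *single-use* if all shares equal $1$.

Shares describe time division under white noise, where using a fraction $p$ of a time slot multiplies the variance by $1/p$. A protocol therefore has the same link budget as the scheme of Raveh and Meir, which is single-use.

Starting from $\hat Q^i$, choose one of the combined tables with probability equal to its weight, and repeat at that table's sender until the learner is reached. We call the resulting sequence of messages the *route* of $i$. Let $g_i(m)$ be the probability that it contains $m$. This is also the coefficient in $\hat Q^i$ of the noise added to $m$. Hence the entries of $\hat Q^i-Q$ are independent centered Gaussians with variance

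$$v_i=\sum_m \frac{r_{e(m)}}{p_m}\,g_i(m)^2. \tag{1}$$

Each agent clips $\hat Q^i$ to $[0,Q_{\max}]$ and follows a greedy policy $\pi_i$. The sample complexity theorem of Raveh and Meir applies with noise parameter $\sigma_c^i=\sqrt{v_i}$. The next proposition, which does not rely on that theorem, shows that $v_i$ also governs the actual loss.

**Proposition 2.** *Let $\Phi_i$ be the supremum over MDPs of $\mathbb E\|V^*-V^{\pi_i}\|_\infty$ when the learner holds $Q^*$. Then*

$$\frac1{11}\min\Big\{Q_{\max},\frac{\sqrt{v_i}}{1-\gamma}\Big\}\le\Phi_i\le\frac{2\sqrt{2v_i\ln(2SA)}}{1-\gamma}.$$

**Definition 3.** Consider a random simple path from $o$ to $i$ with at most $h$ links, and let $f(e)$ be the probability that it uses $e$. Let $R_i^{(h)}$ be the minimum of the *energy* $\sum_e r_ef(e)^2$ over all such distributions, and put $R_i=R_i^{(N)}$. The *price of simultaneity* is

$$\rho=\inf_{\text{protocols}}\ \max_i\ v_i/R_i .$$

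Optimal neighbor averaging has variance $R_i^{(2)}$. In a reciprocal network, $R_i$ is the effective resistance between $o$ and $i$ when the edges have resistances $r_e$. This is Thomson's principle (Lyons and Peres, 2016, Chapter 2).

**Proposition 4.** *Every protocol has $v_i\ge R_i$. For each fixed $i$, some single-use protocol has $v_i=R_i$.*

## 3. Relaying through clusters

We first describe a scheme for reciprocal networks. It takes as input a weight $\mu_i>0$ for each agent and a length $\ell_e>0$ for each undirected edge, including the edges $\{o,i\}$. Agents are clustered at a sequence of scales, and tables pass from the centers of large clusters to the centers of smaller ones.

Let $d$ be the shortest path metric, let $B(u,t)$ be the set of agents within distance $t$ of $u$, and put

$$\tau_j(u)=\min\{t\ge0:\ \mu(B(u,t))\ge4^j\ \text{ or }\ t\ge d(u,o)\}.$$

Fix integers $j_0<j_1$ with $4^{j_0}\le\min_i\mu_i$ and $4^{j_1}>\sum_i\mu_i$.

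> **Algorithm 1: Cluster relaying**
>
> 1. For each scale $j\in[j_0,j_1]$, make $o$ a center. Scan the agents in increasing order of $\tau_j$, and make $u$ a center if every earlier center is farther than $2\tau_j(u)$ from it.
> 2. Assign each agent $u$ to a nearest center $c_j(u)$. Agents with the same center form a cluster of scale $j$.
> 3. At every scale, the table of $o$ is $Q$.
> 4. For $j=j_1-1,\dots,j_0$, and each cluster $K$ of scale $j$ whose center is not $o$:
>    - For each $u\in K$, relay the scale $j+1$ table of $c_{j+1}(u)$ to $c_j(u)$ along a shortest path. If the path meets $o$, the learner sends $Q$ along the rest of it instead.
>    - The center averages these tables with weights $\mu_u/\mu(K)$. The result is its scale $j$ table.
> 5. Each agent outputs its scale $j_0$ table.

The algorithm is well defined, since $o$ is the only center at scale $j_1$ and every agent is a center at scale $j_0$. The shares are chosen in the proof of Theorem 5.

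## 4. Noise bounds for general networks

**Theorem 5.** *In every reciprocal network, and for every $1\le h\le N$, there is a protocol with*

$$v_i\le C\ln(2h)\,R_i^{(h)}\qquad\text{for all agents } i.$$

*In particular, $\rho\le C\ln(2N)$.*

**Proof sketch.** Time-sharing makes the achievable loads and variances a convex set, so it suffices to bound each weighted sum of them. After the shares are optimized, such a sum becomes a transport cost. An integral over the weights of balls bounds this cost for Algorithm 1. The same integral is controlled by the agents' individually optimal paths, with a loss of $\sqrt{\ln(2h)}$. The full proof is in Appendix A.2. ∎

The factor does not depend on the degrees or on the range of the noise levels. By Propositions 2 and 4, for fixed $S$ and $A$, every agent's floor is within $O(\sqrt{\log N})$ of the best that any protocol could give it. Reciprocity is essential for this conclusion.

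**Theorem 6.** *For infinitely many $N$ there is a non-reciprocal network with $\rho\ge cN^{1/89}$.*

Both of our lower bounds come from a forecasting problem. An observer follows a route outward from the learner, and at each step bets on the agent at which it will end. The past of a message carries no information about who will eventually use it. Consequently, a betting rule that does well on every walk forces large variances (Lemma 10).

## 5. Optimal agent weighting on the planar grid

**Theorem 7.** *Let $\Gamma$ be the $n\times n$ grid, with variance $\sigma_A^2$ on agent links and $\sigma_L^2$ on learner links. Suppose that $L=\sigma_L/\sigma_A$ satisfies $4\le L\le n$. Then:*

1. *Every agent has $c\sigma_A^2\ln L\le R_i\le C\sigma_A^2\ln L$.*
2. *Every protocol has $\frac1N\sum_iv_i\ge c\sigma_A^2\ln^{3/2}L$.*
3. *Some single-use protocol has $\max_iv_i\le C\sigma_A^2\ln^{3/2}L$.*

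*Hence $\rho=\Theta(\sqrt{\ln L})$, which is $\Theta(\sqrt{\ln N})$ when $L=n$.*

**Proof sketch.** There are $k\approx\ln L$ distance scales. Routes that spread at angle $\beta$ collect variance about $1/\beta$ per scale. Every route shares messages with the routes of nearby agents, so it must bend at all $k$ scales together. These bends add in squares, which limits $\beta$ to about $k^{-1/2}$ and gives total variance $k^{3/2}$. Appendix B proves both bounds. ∎

For comparison, neighbor averaging combines at most five copies, so its variance is at least $\sigma_A^2L^2/5$. Part 3 reduces this to $O(\sigma_A^2\ln^{3/2}L)$ with no additional transmissions. Part 2 shows that time division and additional rounds gain at most a constant factor beyond that.

## 6. Closing remarks

In reciprocal networks, effective resistance describes what averaging can deliver to all agents together, up to a logarithmic factor. The planar grid shows that this factor cannot be replaced by a constant. The worst-case price lies between $\sqrt{\log N}$ and $\log N$, and we have not determined its order. We also do not know whether Theorem 5 holds for single-use protocols.

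Our lower bounds concern nonnegative weights, and do not cover amplification or coding. The protocols assume a known network and are not charged for delay. It would be interesting to find the price when the number of rounds is limited.

## Appendix A. General network proofs

### A.1 Preliminary bounds

**Proof of Proposition 2.** Let $\xi=\hat Q^i-Q^*$. Clipping does not increase the error, so $V^*(s)-Q^*(s,\pi_i(s))\le2\|\xi\|_\infty$ at every state. Summing along trajectories gives $\|V^*-V^{\pi_i}\|_\infty\le2\|\xi\|_\infty/(1-\gamma)$. The Gaussian maximal inequality gives $\mathbb E\|\xi\|_\infty\le\sqrt{2v_i\ln(2SA)}$.

For the lower bound, let $\bar r=(1-\gamma)Q_{\max}$ and $\Delta=\min\{\bar r,\sqrt{v_i}\}$. Make every state absorbing. Let action 1 pay $\bar r$ and all other actions pay $\bar r-\Delta$. Then $Q^*(s,1)=Q_{\max}$ and $Q^*(s,2)=Q_{\max}-\Delta$.

With probability at least $\mathbb P(\mathcal N(0,1)>1/2)^2>1/11$, we have $\xi(s,1)<-\Delta/2$ and $\xi(s,2)>\Delta/2$. Action 2 then strictly beats action 1 after clipping, and the loss at $s$ is $\Delta/(1-\gamma)$. ∎

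**Proof of Proposition 4.** Loads are at most 1, so (1) and the Cauchy–Schwarz inequality give

$$v_i\ge\sum_er_e\Big(\sum_{m:\,e(m)=e}g_i(m)\Big)^2.$$

Erasing the loops of the route gives a random simple path. It uses $e$ with probability at most the inner sum, so $v_i\ge R_i$.

Conversely, an optimal $f$ is a unit flow with no directed cycle in its support, since cancelling a cycle lowers the energy. The learner sends $Q$ once to every agent. In topological order, each agent in the support averages its incoming tables with weights proportional to $f$, and sends the result on its outgoing links in the support. Backward induction from $i$ shows that the message on $e$ has $g_i=f(e)$. The other agents output their direct copies. ∎

### A.2 The upper bound

We use the notation of Section 3, and put

$$\|a\|_\mu^2=\sum_i\mu_ia_i^2,\qquad w_i(t)=\mu(B(i,t))^{-1/2},\qquad I_i=\int_0^{d(i,o)}w_i(t)\,dt .$$

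Each $w_i$ is nonincreasing. We write $g(m)$ for the vector $(g_i(m))_i$.

**Lemma 8.** *Algorithm 1 satisfies $\sum_m\ell_{e(m)}\|g(m)\|_\mu\le12\sum_i\mu_iI_i$.*

**Proof.** By construction, $d(u,c_j(u))\le2\tau_j(u)$. A center $z\ne o$ is farther than $2\tau_j(z)$ from every other center, including $o$. Its cluster therefore contains $B(z,\tau_j(z))$, and has weight at least $4^j$.

For such a cluster $K$ of scale $j$, let $a_i(K)\in[0,1]$ be the coefficient of its table in $\hat Q^i$. We claim that $\sum_i\mu_ia_i(K)\le\mu(K)$. This holds at scale $j_0$. If it holds at scale $j$, the relay associated with $u$ has total $\mu$-weighted coefficient at most $\mu_u$. Summing over the members $u$ of a cluster of scale $j+1$ proves the claim there.

It follows that $\|a(K)\|_\mu\le\mu(K)^{1/2}$. Each message in the relay for $u\in K$ thus has

$$\|g(m)\|_\mu\le\mu_u\,\mu(K)^{-1/2}\le2^{-j}\mu_u .$$

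This relay has length at most $2\tau_j(u)+2\tau_{j+1}(u)$, so the total is at most $6\sum_u\mu_u\sum_{j\in\mathbb Z}2^{-j}\tau_j(u)$. Finally,

$$\sum_{j\in\mathbb Z}2^{-j}\tau_j(u)=\int_0^{d(u,o)}\sum_{j:\,4^j>\mu(B(u,t))}2^{-j}\,dt\le2I_u .\qquad∎$$

**Lemma 9.** *For each $i$, take a random path from $o$ to $i$ with at most $h$ links, which uses link $e$ with probability $f_i(e)$. Then*

$$\sum_i\mu_iI_i\le C\sqrt{\ln(2h)}\sum_{\text{links }e}\ell_e\|f(e)\|_\mu .$$

**Proof.** We may assume the paths are simple. Fix one such path $P$ to $i$, and let $J=\int_0^{\ell(P)}w_i(3s)\,ds$. Then $I_i\le3J$. For $e\in P$, let $x_e$ be its receiving end, and let $s_e$ be the length of $P$ between $x_e$ and $i$. Link $e$ accounts for the part of $J$ over $[s_e,s_e+\ell_e]$.

If $\ell_e<s_e/(2h)$, this part is at most $s_ew_i(3s_e)/(2h)\le J/(2h)$. Such links therefore account for at most $J/2$ in total. For every other link, $d(i,x_e)\le s_e\le2h\ell_e$, and its part is at most

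$$\kappa_i(e)=\mathbf 1\{d(i,x_e)\le2h\ell_e\}\int_0^{\ell_e}w_i\big(3(d(i,x_e)+s)\big)\,ds .$$

Thus $I_i\le6\sum_{e\in P}\kappa_i(e)$. Averaging over $P$ and summing over agents gives

$$\sum_i\mu_iI_i\le6\sum_e\|f(e)\|_\mu\|\kappa(e)\|_\mu .$$

To bound $\|\kappa(e)\|_\mu$, fix $s\in(0,\ell_e]$ and put $t_i=d(i,x_e)+s$. Group the agents with $d(i,x_e)\le2h\ell_e$ according to the interval $[2^as,2^{a+1}s)$ containing $t_i$. There are at most $1+\log_2((2h+1)\ell_e/s)$ groups.

If $i$ and $u$ are in the same group, then $d(i,u)\le t_i+t_u\le3t_i$. Hence each group contributes at most 1 to $\sum_i\mu_iw_i(3t_i)^2$. By Minkowski's inequality,

$$\|\kappa(e)\|_\mu\le\int_0^{\ell_e}\sqrt{1+\log_2\frac{(2h+1)\ell_e}{s}}\ ds\le C\ell_e\sqrt{\ln(2h)} .\qquad∎$$

**Proof of Theorem 5.** Count the loads of opposite links together. Let $\mathcal C$ be the set of vectors $(p,v)$ that dominate, coordinatewise, the edge loads and variances of some scheme.

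The set $\mathcal C$ is convex. To see this, run two schemes with their shares multiplied by $\lambda$ and $1-\lambda$, and average their outputs with the same weights. By (1), the resulting variances are $\lambda v_i+(1-\lambda)v_i'$.

For nonnegative edge prices $y$ and agent weights $\mu$, put $Y=\sum_ey_e$ and $M=\sum_i\mu_iR_i^{(h)}$. We claim that

$$\inf_{(p,v)\in\mathcal C}\big(\langle y,p\rangle+\langle\mu,v\rangle\big)\le C_1\sqrt{\ln(2h)\,YM}. \tag{2}$$

The left side is monotone in $(y,\mu)$ and the right side is continuous, so we may assume all coordinates are positive. Run Algorithm 1 with $\ell_e=\sqrt{r_ey_e}$. Discard messages with $g(m)=0$, and give the others the shares

$$p_m=\sqrt{r_{e(m)}/y_{e(m)}}\ \|g(m)\|_\mu .$$

The objective in (2) then equals $2\sum_m\ell_{e(m)}\|g(m)\|_\mu$. For the path distributions attaining $R_i^{(h)}$, Cauchy–Schwarz gives $\sum_e\ell_e\|f(e)\|_\mu\le\sqrt{2YM}$, where the factor 2 accounts for the two directions. Lemmas 8 and 9 now yield (2).

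Let $\alpha=C_1^2\ln(2h)$, and suppose that $(\mathbf 1,\alpha R^{(h)})\notin\mathcal C$. The set $\mathcal C$ is convex and closed under increasing coordinates. Separation therefore gives a nonzero $(y,\mu)\ge0$ for which the infimum in (2) is at least $Y+\alpha M>0$. But (2) bounds it by $\sqrt{\alpha YM}\le(Y+\alpha M)/2$, a contradiction. ∎

### A.3 Lower bounds from forecasts

**Lemma 10.** *Let $U$ be a set of agents, $H>0$, and $\ell_e\ge0$ for each link. Suppose each nonempty walk $P$ from $o$ is assigned a function $\psi_P:U\to[0,\infty)$ such that:*

- *$\|\psi_P\|_2\le\ell_e$, where $e$ is the last link of $P$;*
- *if $P$ ends at $i\in U$, then $\sum_{P'}\psi_{P'}(i)\ge H$, where $P'$ ranges over the nonempty initial segments of $P$, including $P$.*

*Then every protocol satisfies*

$$\sum_{i\in U}v_i\ge\frac{H^2|U|^2}{\sum_e\ell_e^2/r_e}.$$

**Proof.** Given that the route of $i$ contains $m$, the law of its part from the learner through $m$ does not depend on $i$. Let $\bar\psi_m$ be the expectation of $\psi$ under this law. Then $\|\bar\psi_m\|_2\le\ell_{e(m)}$, and $H\le\sum_mg_i(m)\bar\psi_m(i)$ for each $i\in U$. Summing over $U$, with norms taken over $U$,

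$$H|U|\le\sum_m\ell_{e(m)}\|g(m)\|_2\le\Big(\sum_m\frac{p_m\ell_{e(m)}^2}{r_{e(m)}}\Big)^{1/2}\Big(\sum_{i\in U}v_i\Big)^{1/2}.$$

The result follows because loads are at most 1. ∎

**Proof of Theorem 6.** Take a ground set of size $4a$. There are four layers of agents: the $a$-subsets $b$, the $2a$-subsets $z$, a copy $z'$ of each $z$, and a set $U$ of further copies $i$ of the $a$-subsets. Put

$$K=\binom{4a}{a},\qquad Z=\binom{4a}{2a},\qquad q=\binom{2a}{a},\qquad \eta=e^{-a/32}.$$

Each $a$-subset lies in $D=Zq/K$ of the sets $z$. The *forward* links are:

- $o\to b$, with variance $K$;
- $b\to z$ for $b\subset z$, with variance 1;
- $z\to z'$, with variance $D$;
- $z'\to i$ for $i\subset z$, with variance 1.

The reverse links and the remaining learner links have variances so large that their reciprocals sum to at most $\eta$.

For $i\in U$, choose $b$ uniformly and then $z\supset b\cup i$ uniformly. By symmetry, $z$ is uniform among the $D$ sets containing $i$. Each of the four steps of the path $o,b,z,z',i$ contributes energy at most 1, so $R_i\le4$.

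Let $U_b=\{i\in U:|i\cap b|\ge3a/8\}$. The mean of $|i\cap b|$ is $a/4$ for uniform $i\in U$, and is $a/2$ for uniform $i\subset z$ when $z\supset b$. By Hoeffding's (1963) inequality for $a$ draws without replacement, a one-sided deviation of $a/8$ has probability at most $e^{-2a/64}=\eta$. Hence $|U_b|\le\eta K$, and each $z\supset b$ contains at most $\eta q$ sets $i\notin U_b$.

Assign to the walk $(o,b)$ the indicator of $U_b$, and to $(o,b,z,z')$ the indicator of $\{i\subset z\}\setminus U_b$. Assign the constant 1 to any walk whose last link is not forward, and zero to all remaining walks. Lemma 10 applies with $H=1$ and

$$\sum_e\ell_e^2/r_e\le \eta K+Z\eta q/D+\eta K=3\eta K .$$

Some $i\in U$ therefore has $v_i\ge1/(3\eta)$, so $\rho\ge e^{a/32}/12$. Since $N=2K+2Z\le2^{4a+1}$ and $128\ln2<89$, the theorem follows. ∎

## Appendix B. Planar grid proofs

By scaling, we take $\sigma_A=1$ and $\sigma_L=L$.

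### B.1 The resistance

**Proof of Theorem 7, part 1.** These estimates are standard. Choose $x$ uniformly in a $\lfloor L/2\rfloor\times\lfloor L/2\rfloor$ square of the grid with corner $i$. Go from $o$ to $x$, and then to $i$ along a monotone lattice path within distance 2 of the straight segment. A link at distance $t$ from $i$ is used with probability $O(1/(1+t))$. The agent links contribute energy $O(\ln L)$, and the learner links contribute $O(1)$.

For the lower bound, put $\phi(o)=0$ and $\phi(x)=\max\{0,\ln(L/(1+|x-i|))\}$. Then $\sum_e(\nabla_e\phi)^2/r_e=O(\ln L)$. Dirichlet's principle gives $R_i\ge\phi(i)^2/\sum_e((\nabla_e\phi)^2/r_e)\ge c\ln L$. ∎

### B.2 The lower bound

A *trajectory* is a sequence $(x_t)_{t\in\mathbb Z}$ in $\mathbb Z^2$ with $|x_t-x_{t-1}|\le1$. For $j\ge0$ and $b\in2^j\mathbb Z$, define its mean velocity and change of velocity by

$$u_j(b)=2^{-j}(x_b-x_{b-2^j}),\qquad \delta_j(b)=u_j(b)-u_j(b-2^j).$$

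**Lemma 11.** *If at most $q$ increments of a trajectory are nonzero, then*

$$\sum_{j\ge0}\sum_{b\in2^j\mathbb Z}2^j|\delta_j(b)|^2\le100q .$$

**Proof.** Let $F_j^2$ be the inner sum, and let $E_j^2$ be its part over $b\in2^{j+1}\mathbb Z$. For these $b$, the vector $2^{(j-1)/2}\delta_j(b)$ is a Haar coefficient of the increment sequence. Bessel's inequality gives $\sum_jE_j^2\le2q$. Also, for $b\in2^{j+1}\mathbb Z$,

$$\delta_j(b-2^j)=\delta_{j+1}(b)-\tfrac12\big(\delta_j(b)+\delta_j(b-2^{j+1})\big).$$

Thus $F_j\le2E_j+F_{j+1}/\sqrt2$. The sequence $F$ is square summable, because $F_j^2=O(q^22^{-j})$. Hence $\|F\|_2\le2\sqrt{2q}/(1-2^{-1/2})\le10\sqrt q$. ∎

**Lemma 12.** *For each $k\ge1$ there is a rule assigning to every trajectory and time $t$ a function $\psi_t:\mathbb Z^2\to[0,\infty)$, depending only on $(x_s)_{s\le t}$, such that $\|\psi_t\|_2\le C$ and*

$$\sum_{T-2^{k+1}<t\le T}\psi_t(x_T)\ge ck^{3/4}\qquad\text{for every }T .$$

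**Proof.** At each scale $0\le j<k$ we bet on a strip along the current direction of motion, with width set by the recent bending. Write $[t]_j=2^j\lfloor t/2^j\rfloor$ and

$$\theta_j(t)=k^{-1/2}+\sum_{q=0}^3\big|\delta_j([t]_j-q2^j)\big| .$$

Call scale $j$ *active* at time $t$ if $\sum_{i\le j}\theta_i(t)^2\le25000$.

*Every scale is often active.* Let $I=[b,b+2^j)$ with $b\in2^j\mathbb Z$. The values $\theta_i(t)$ for $t\in I$ and $i\le j$ depend on at most $6\cdot2^j$ increments. Setting the other increments to zero and applying Lemma 11 gives

$$\sum_{t\in I}\sum_{i\le j}\theta_i(t)^2\le5\,(2^j+4\cdot600\cdot2^j)=12005\cdot2^j .$$

By Markov's inequality, scale $j$ is active for at least half of the times in $I$.

*The forecast.* Put $b=[t]_j$ and $\theta=\theta_j(t)$. Let $\mathcal L_j(b)$ be the line through $x_b$ in direction $u_j(b)$, taken horizontal if $u_j(b)=0$. Define

$$\psi_{t,j}(x)=\mathbf 1\{|x-x_b|\le3\cdot2^j\}\ \frac{\theta^{3/2}}{1+2^j\theta+\operatorname{dist}(x,\mathcal L_j(b))}.$$

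For each integer $q\ge0$, the disc contains $O(2^j)$ lattice points whose distance from the line lies in $[q,q+1)$. Therefore

$$\|\psi_{t,j}\|_2^2\le C2^j\theta^3\sum_{q\ge0}(1+2^j\theta+q)^{-2}\le C\theta^2 .$$

Let $\psi_t$ be the pointwise maximum of $\psi_{t,j}$ over the active scales, or zero if there are none. The definition of activity gives $\|\psi_t\|_2\le C$.

*The extrapolation error.* Fix $T$. Put $b_j=[T]_j-2^{j+1}$ and $\theta_j=\theta_j(b_j)$, and let

$$P_j=x_{b_j}+(T-b_j)\,u_j(b_j)\in\mathcal L_j(b_j).$$

The five velocities $u_j(b_j-q2^j)$, $0\le q\le4$, all lie within $\theta_j$ of $u_j(b_j)$. Moreover, $b_j-b_{j+1}$ is $2\cdot2^j$ or $3\cdot2^j$. So both $u_{j+1}(b_{j+1})$ and the mean velocity between $b_{j+1}$ and $b_j$ are averages of these five velocities. Since $T-b_{j+1}\le6\cdot2^j$, we obtain $|P_{j+1}-P_j|\le9\cdot2^j\theta_j$. Also $|P_0-x_T|\le4$. Consequently,

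$$1+2^j\theta_j+\operatorname{dist}(x_T,\mathcal L_j(b_j))\le2^jD_j,\qquad\text{where}\quad D_j=5\cdot2^{-j}+9\sum_{i\le j}2^{i-j}\theta_i .$$

*The total gain.* For $t\in I_j=[b_j,b_j+2^j)$ we have $2^j<T-t<3\cdot2^j$. Thus $x_T$ lies in the disc of $\psi_{t,j}$, and each time lies in at most two of the intervals $I_j$. Counting only active times gives

$$\sum_{T-2^{k+1}<t\le T}\psi_t(x_T)\ge\frac14\sum_{j<k}\frac{\theta_j^{3/2}}{D_j}.$$

Let $\Theta=\sum_{j<k}\theta_j^{1/2}$, so that $\Theta\ge k^{3/4}\ge1$. Subadditivity of the square root gives $\sum_{j<k}D_j^{1/2}\le C\Theta$. By Hölder's inequality,

$$\Theta\le\Big(\sum_{j<k}\frac{\theta_j^{3/2}}{D_j}\Big)^{1/3}\Big(\sum_{j<k}D_j^{1/2}\Big)^{2/3}.$$

Hence $\sum_{j<k}\theta_j^{3/2}/D_j\ge c\Theta\ge ck^{3/4}$. ∎

**Proof of Theorem 7, part 2.** Take $k=\lfloor\log_2L\rfloor$. Extend a walk $o,x_0,x_1,\dots$ into the past by setting $x_t=x_0$ for $t<0$. Assign to its first link the function $\sum_{-2^{k+1}<t\le0}\psi_t$. Assign $\psi_t$ to the initial segment ending at $x_t$, for $t\ge1$. Restrict all these functions to the grid.

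Lemma 10 applies with $U$ the set of all agents and $H=ck^{3/4}$. We may take $\ell_e=CL$ on learner links and $\ell_e=C$ on agent links. Then $\sum_e\ell_e^2/r_e=O(N)$, and so $\sum_iv_i\ge cNk^{3/2}$. ∎

### B.3 The single-use protocol

We first construct a scheme with bounded loads, and then remove the repeated use of links.

Both steps use *gates*. A gate is an agent together with a vertical and a horizontal lattice segment through it. It collects a convex combination of tables available on its vertical segment, by passing running averages toward itself. It then relays the result outward along its horizontal segment, where other gates can read it. All shares equal 1.

A gate uses each edge of its segments at most once, and a route contains one of these messages only if it visits the gate. By (1), a gate that the route of $i$ visits with probability $G$ contributes to $v_i$ at most

$$G^2\times(\text{total length of its segments}). \tag{3}$$

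**Lemma 13.** *There is an absolute constant $\Lambda$ with the following property. For all integers $k\ge1$ and $n'\ge k4^k$, the $n'\times n'$ grid has a scheme with unit shares, loads at most $\Lambda$, and*

$$\max_iv_i\le C\Big(k^{3/2}+\frac{L^2}{16^k\sqrt k}\Big).$$

**Proof.** We build the scheme on $\mathbb Z^2$ and fold it onto the grid at the end.

*Levels.* There are levels $l=0,\dots,l^*$, where $l^*=\lceil\log_2k\rceil$. Put $k_l=\lceil k/2^l\rceil$. These numbers decrease strictly to $k_{l^*}=1$, and satisfy $2^lk_l\le3k$ and $k_{l-1}\le2k_l$. Row or column $a$ of level $l$ is the lattice line with coordinate $2^l(2a+1)$. Different levels thus use different lines.

Within level $l$, put $W=2^{k_l}$ and $D=2\lceil\sqrt{k_l}\rceil W$. Write a row number as $a=Wy+\omega$, with *band* $y\in\mathbb Z$ and *lane* $\omega\in\{0,\dots,W-1\}$. A lane with binary digits $\omega_0,\dots,\omega_{k_l-1}$ has *drift*

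$$\Delta(\omega)=\sum_j\omega_j-\lfloor k_l/2\rfloor .$$

A uniform lane has $\mathbb E|\Delta|\le\sqrt{k_l}$, so $\sum_\omega(|\Delta(\omega)|+1)\le D$.

*Stage* $t$ is the vertical strip with abscissas in $[2^{l+1}Dt,\,2^{l+1}D(t+1))$. It contains $D$ columns of the level. Reserve $|\Delta(\omega)|+1$ of them for each lane $\omega$.

*Gates.* Each level has a gate $(T,t,a)$ for all $T\in W\mathbb Z$, $T-2W<t\le T$ and $a\in\mathbb Z$. It lies on row $a$ in stage $t$, and its horizontal segment spans stages $t-1$ and $t$. The *entry gate* for a point of row $a$ in stage $t$ is the gate $(T,t,a)$ with $W\le T-t<2W$. The inputs of a gate are as follows.

- If $t<T$, the gate uses column number $y\bmod(|\Delta(\omega)|+1)$ among those reserved for $\omega$. Its vertical segment spans the bands from $y$ to $y+\Delta(\omega)$. It takes the uniform average of the gates $(T,\,t+1,\,W(y+\Delta(\omega))+\omega')$, over all $\omega'$ that agree with $\omega$ in each digit $j$ for which $2^j\nmid t+1$.
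- If $t=T$ and $l\ge1$, it uses the first column of its stage. It averages, with equal weights, the entry gates of level $l-1$ on rows $2a$ and $2a+1$. These rows pass at distance $2^{l-1}$ below and above it.
- If $t=T$ and $l=0$, it also uses the first column. In place of a vertical segment, it collects along its row the uniform average of the learner's messages to $2DW$ consecutive agents, starting with itself.

Finally, each agent averages, with equal weights, the entry gates of level $l^*$ on two consecutive rows of that level that enclose it. For this purpose, these tables are relayed along every lattice column between consecutive rows.

The loads are bounded by an absolute constant. Indeed, each $t$ occurs with two values of $T$, the vertical segments for fixed $(T,t)$ are disjoint, and each horizontal segment spans two stages. The collecting segments of level 0 are disjoint, and the final relays add a bounded load.

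*Distribution of a route.* Follow the route of a fixed agent toward the learner. We claim that it enters each level at a deterministic stage $t_0$ and in a uniform lane. This holds at level $l^*$, where $W=2$. Assume that it holds at level $l$.

Within this level, digit $j$ of the lane is redrawn uniformly at each stage divisible by $2^j$. The lane therefore stays uniform, and the band satisfies

$$y(t)=y(t_0)+\sum_{t_0\le t'<t}\Delta(\omega(t')).$$

Let $s=t-t_0\ge1$ and $J=\lfloor\log_2s\rfloor\le k_l$. For each $j<J$, the stages strictly between $t_0$ and $t$ contain a block $[b,b+2^j)$ with $2^j\mid b$. Fix one such block for each $j$. The value of digit $j$ drawn at $b$ enters $y(t)$ with coefficient $2^j$, and has no effect on $\omega(t)$.

Conditional on everything except these $J$ digits, $y(t)$ is thus uniform on $2^J\ge(s+1)/2$ consecutive integers. Each gate of stage $t$ is therefore visited with probability at most

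$$\frac{2}{W(s+1)}. \tag{4}$$

This bound also holds for $s=0$.

At $t=T$ we have $J=k_l$, so the row number is uniform modulo $W^2$. For $l\ge1$, the next row is then uniform modulo $2W^2$. Since $k_{l-1}\le2k_l$, the next lane is uniform. The next stage is deterministic, because all gates $(T,T,a)$ lie in one column. This proves the claim.

*Variance.* Since the lane is uniform, the segments of the gate visited at any stage have expected length $O(2^lD)$, apart from the collecting segments of level 0. By (3) and (4), level $l$ contributes at most

$$C\,\frac{2^lD}{W}\sum_{s<2W}\frac1{s+1}\le C\,2^lk_l^{3/2}\le C\,2^{-l/2}k^{3/2}.$$

These contributions sum to $O(k^{3/2})$. The final vertical relays add $O(2^{l^*})=O(k)$.

Each collecting gate is visited with probability at most $W^{-2}$, where now $W=2^k$. Together with the learner's messages, these gates add at most

$$\frac1{W^2}\Big(\frac{L^2}{2DW}+2DW\Big)\le C\Big(\frac{L^2}{16^k\sqrt k}+\sqrt k\Big).$$

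*Folding.* A route travels distance $O(2^lk_l4^{k_l})=O(k4^{k_l})$ in level $l$, and hence $O(k4^k)=O(n')$ in total. Keep only the messages that can occur in routes of agents in $\{0,\dots,n'-1\}^2$. There are finitely many, and they can be sent in order of increasing level and decreasing stage.

Fold $\mathbb Z^2$ onto the grid by reflections, and let each agent perform the work of its preimages. This preserves adjacency and all variances. Each link has $O(1)$ relevant preimages, so the loads remain bounded by an absolute constant. ∎

**Lemma 14.** *For each integer $\Lambda\ge1$ there is an integer $M$ with the following property. Suppose the grid of side $\lfloor n/M\rfloor\ge1$ has a scheme with unit shares, loads at most $\Lambda$, and variances at most $v$. Then the $n\times n$ grid has a single-use protocol with variances at most $CM(v+1)$.*

**Proof.** Attach each message between agents to its sender, each learner message to its receiver, and each final estimate to its owner. A site has at most $5\Lambda+1$ attached objects.

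Take $M=18(5\Lambda+1)+2$. Give each object an even label in $\{2,\dots,M-2\}$, so that labels differ whenever the sites differ by at most 2 in each coordinate. This is possible using the nine residue classes of sites modulo 3.

Replace site $x$ by the block $Mx+\{0,\dots,M-1\}^2$. An object at $x$ with label $q$ becomes a gate at $Mx+(q,q)$. Its segments extend across its own block and the adjacent blocks. The gate of a learner message reads the learner directly, and the gate of a final estimate has no horizontal segment.

Segments on a common line are vertex-disjoint, so no link is used twice. The inputs of an object are attached to its own site or to a neighboring one, so their horizontal segments meet its vertical segment. The gates can therefore form the original combinations in the original order. By (3), the estimate of $x$ is obtained inside its block with variance at most $6Mv+3M$.

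It remains to distribute this estimate. All links along odd rows and odd columns are unused, and the final gate can reach an odd column along its own unused row. Every other agent of the block either lies on an odd row or column, or has an unused incoming link from one. To check this, note that the first column of the block is unused, and that elsewhere at most one of an agent's two incoming horizontal links is used.

Agents outside all blocks are within distance $2M$ of a block, along unused links. Thus a forest of depth $O(M)$ on unused links delivers an estimate to every agent, adding variance $O(M)$. ∎

**Proof of Theorem 7, part 3.** Take $\Lambda$ from Lemma 13 and the corresponding $M$ from Lemma 14. Both are absolute constants. If $L<4M$, the direct copies already have bounded variance.

Otherwise, let $k\ge1$ be the largest integer with $k4^k\le L/M$. Then $k4^k\le\lfloor n/M\rfloor$ and $L<8Mk4^k$. Lemma 13 gives variance $O(k^{3/2})$ on the grid of side $\lfloor n/M\rfloor$. Lemma 14 turns this scheme into a single-use protocol on the $n\times n$ grid, with variance $O(k^{3/2})=O(\ln^{3/2}L)$. ∎
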